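# On the Existence and Complexity of Equilibria for Risk-Sensitive Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players minimize a risk functional $V$ of their cost instead of its mean, a finite game may have no mixed Nash equilibrium. Equilibria are known to exist when $V$ is continuous and quasi-convex in the probabilities, and deciding existence is known to be NP-hard under concavity-type hypotheses. Two questions have stayed open: (i) exactly which $V$ guarantee an equilibrium, and (ii) how hard existence is to decide for the others. We answer both for every continuous $V$. Quasi-convexity is necessary for Nash's theorem, and without it existence is NP-hard to decide for two-player games with random costs. For bimatrix games with deterministic costs, we show that continuity alone does not give this dichotomy, and we recover it, with strong NP-hardness, under two conditions on rare outcomes. In particular, the only law-invariant coherent risk measures that satisfy Nash's theorem are the expectiles. For every other one, existence is strongly NP-hard to decide in bimatrix games.

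## 1 Introduction

Risk functionals such as mean-variance, conditional value-at-risk (CVaR) and rank-dependent utility are standard models of agents who care about more than their average cost. In a game, part of the risk that a player bears comes from the player's own randomization. Such a player may refuse to mix, and equilibria may then fail to exist (Crawford, 1990).

Fiat and Papadimitriou (2010) introduced the problem of deciding whether a game has an equilibrium when its players use a fixed valuation $V$. Mavronicolas and Monien (2016, §1.2) asked how the properties of $V$ determine its complexity. The known answers lie at two extremes. Continuous quasi-convex valuations always admit equilibria, while certain valuations under which mixing never strictly helps lead to NP-hardness. These results do not cover a valuation that favors some mixtures and penalizes others, and they do not classify the coherent risk measures.

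We settle the question for continuous valuations using an observation from reinforcement learning. Huang, Leqi, Lipton and Azizzadenesheli (2021) showed that applying a risk functional to an agent's own randomization creates suboptimal stationary points, already in a two-armed bandit. We show that a single hump in such a bandit landscape, however small or irregular, is enough to encode satisfiability. First, we prove that every continuous valuation either is quasi-convex or has an NP-hard existence problem (Theorem 5.3). Next, we deduce that quasi-convexity is necessary for Nash's theorem even when all costs are deterministic (Theorem 5.4).

The second part of the paper treats two-player games with deterministic costs. There the players must be made to generate the bandit's randomness themselves. This is impossible for some valuations (Proposition 6.1), but possible under conditions that the standard models satisfy (Theorem 6.4). We obtain a complete classification of the law-invariant coherent risk measures (Corollary 7.1).

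## 2 Related Work

Existence under quasi-convexity goes back to Debreu (1952). Azrieli and Teper (2011) proved a converse in a different model, where preferences are over state-contingent vectors of expected utilities. Other recent work avoids nonexistence by keeping a player's own randomization outside the risk functional (Gangwani and Sinha, 2026; Liang et al., 2026).

The closest results are due to Mavronicolas and Monien. They proved strong NP-hardness for mean-variance, mean-standard deviation and related valuations (2016), for CVaR (2017), and for strictly quasi-concave valuations (2018). Their general criterion (2017) has two hypotheses: every mixture supported within a best response is again optimal, and some two-player game has no equilibrium. The first fails as soon as a player can strictly prefer a mixture to all pure actions. The second must be established separately for each valuation. Our theorems assume neither.

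Several of our tools are borrowed. The literal and clause actions come from Conitzer and Sandholm (2008), and Mavronicolas and Monien already combined them with a version of Crawford's game. The removal of advice by self-reduction is due to Karp and Lipton (1980). Our simulations of chance draw on jointly controlled lotteries (Aumann and Maschler, 1995), win-lose gadgets (Abbott et al., 2005) and imitation games (McLennan and Tourky, 2010). Expectiles were previously singled out among coherent risk measures through elicitability (Bellini and Bignozzi, 2015; Ziegel, 2016), building on Weber (2006).

## 3 Preliminaries

A *lottery* is a finitely supported probability distribution on $\mathbb Q$, whose points are costs. We write $\Delta(O)$ for the lotteries on a finite set $O$, $\delta_c$ for the point mass at $c$, and $\mathrm E(\mu)$ for the mean. A *valuation* is a real function $V$ on lotteries with $V(\delta_c)=c$. We call it:

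1. *continuous* if it is continuous on every $\Delta(O)$;
2. *quasi-convex* if $V((1-t)\mu+t\nu)\le\max\{V(\mu),V(\nu)\}$ for all $\mu,\nu$ and $t\in[0,1]$;
3. *risk-averse* if $V\ge \mathrm E$.

Quasi-convexity refers to mixtures of distributions, not to averages of random variables.

A functional $\rho$ on the bounded random variables of a standard atomless probability space is *coherent* if it is monotone, convex, translation equivariant and positively homogeneous. If it is also law-invariant, it defines a valuation and has the following representation.

**Theorem 3.1** (Kusuoka, 2001; Jouini et al., 2006). *For every law-invariant coherent $\rho$ there is a set $\mathcal S$ of nondecreasing probability densities on $(0,1)$ such that*
$$\rho(X)=\sup_{\sigma\in\mathcal S}\int_0^1\sigma(s)F_X^{-1}(s)\,ds .$$

In particular, $\rho$ is risk-averse, by Chebyshev's integral inequality.

**CVaR and expectiles.** The single density $\alpha^{-1}\mathbf 1_{(1-\alpha,1)}$ gives $\mathrm{CVaR}_\alpha$. For $\tau\in[1/2,1)$, the $\tau$-*expectile* of $X$ is the unique $e$ with $\tau\,\mathbb E(X-e)_+=(1-\tau)\,\mathbb E(X-e)_-$. At $\tau=1/2$ it is the mean. Its sublevel and superlevel sets in $\Delta(O)$ are cut out by closed half-spaces, so it is continuous and quasi-convex.

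## 4 Problem Setting

A *game* has finitely many players and actions, and gives each player a lottery at each pure profile. It has *deterministic costs* if all these lotteries are point masses. A *bimatrix game* is a two-player game with deterministic costs. Under a mixed profile, each player faces the corresponding mixture of lotteries.

**Definition 1.** A mixed profile is a *$V$-equilibrium* if no player can lower the value $V$ of their lottery by switching to another mixed strategy.

For fixed $V$, the problem $\exists V$-EQ asks whether a two-player game, listed explicitly with rational probabilities, has a $V$-equilibrium.

**Notation.** Players 1 and 2 use mixed strategies $x$ and $y$. An action is *played* if it has positive probability. A *formula* is a CNF formula on $n$ variables whose clauses have one to three literals. We assume that it contains the clause $\{z,\bar z\}$ for every variable $z$, which does not affect satisfiability.

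## 5 Existence and Complexity

Formal proofs for this section are in Appendix A.

### 5.1 Motivating Example

Take the two-armed bandit of Huang et al. (2021, §5.1), with the two probabilities of its risky arm exchanged. The safe arm costs $1/2$. The risky arm costs $1$ with probability $0.2$ and $0$ otherwise. Pulling the risky arm with probability $t$ gives
$$\mathrm{CVaR}_{1/2}=\min\{0.5+0.2t,\ 1-0.6t\}.$$

Now let an opponent determine which values of $t$ are available, with $t=0$ always among them. The player never settles in $(0,5/6)$, and leaves $0$ as soon as some $t>5/6$ is available. The first fact lets us forbid small amounts of unwanted play. The second lets us impose linear constraints on the opponent's strategy. Together they suffice to check a truth assignment.

### 5.2 From a Hump to a Game

A general continuous valuation may have flat pieces or be nowhere monotone. The next lemma finds a usable hump in all cases.

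**Lemma 5.1** (Hump). *Let $V$ be continuous and not quasi-convex. There are lotteries $\mu_0,\mu_1$ with rational probabilities, a level $v$, and numbers $0<t_0\le t_1<t_2\le t_3<1$ with $t_0$ rational, such that for $\mu_t=(1-t)\mu_0+t\mu_1$ and $\phi(t)=V(\mu_t)$:*

- *(a) $\phi(t_1)=\phi(t_2)=v$, and $\phi>v$ on $(t_1,t_2)$;*
- *(b) $\phi\ge v$ on $[t_0,t_3]$;*
- *(c) $\phi(t)<v$ for points $t>t_3$ arbitrarily close to $t_3$;*
- *(d) $t_3-t_2\le (t_3-t_1)/10$.*

Our game awards three symbolic prizes: A (good), B (bad) and C (neutral).

**Definition 2.** For a formula $F$, the two-player game $\Gamma(F)$ has the following actions and prizes.

| Action | Prize |
|---|---|
| *safe* | C |
| a literal $\ell$ | C if the opponent plays a literal other than $\bar\ell$; otherwise B |
| a clause $K$ | A if the opponent plays a literal outside $K$; otherwise B |
| *gamble* (player 1) | A if the opponent plays *gamble* or a clause; otherwise B |
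| *gamble* (player 2) | A if the opponent plays *safe*; otherwise B |

Call the clauses and the gambles *risky*. Risky actions yield only A or B, and the others yield only B or C. Three facts follow from the table.

- **(F1)** Whenever player 1 gets A, player 2 gets B.
- **(F2)** Whenever player 2 gets A, player 1 would have got A by gambling.
- **(F3)** If both players are uniform on the true literals of a satisfying assignment, both get C surely, and every risky action yields B with probability at least $1/n$.

The next lemma is a robust converse to (F3).

**Lemma 5.2** (Decoding). *Let $0<\theta\le1$ and $0\le\eta\le\theta^2/20$. Suppose that at some profile of $\Gamma(F)$:*

- *(i) player 1 gets C with probability at least $1-\eta$;*
- *(ii) player 2 gets C with probability at least $1-\eta$, or gets A with probability more than $\eta/\theta$;*
- *(iii) every risky action of either player yields B with probability at least $\theta$.*

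*Then $F$ is satisfiable.*

### 5.3 The Dichotomy

**Theorem 5.3.** *Let $V$ be a continuous valuation. If $V$ is quasi-convex, every game has a $V$-equilibrium. Otherwise some two-player game has none, and $\exists V$-EQ is NP-hard under polynomial-time Turing reductions.*

*Proof sketch.* Realize the prizes as lotteries $\mu_t$, with C at the left foot of the hump, B inside the hump, and A just past $t_3$. In equilibrium nobody sits on the hump. By (F1), player 1 cannot be on its right side, since that would put player 2 on it. So player 1 is at the left foot, and no risky action reaches past $t_3$. Lemma 5.2 then applies. ∎

The valuation need not be computable. The oracle is called more than once only because $t_1$ and $t_3$ may be hard to locate. If both can be approximated within $1/k$ in time polynomial in $k$, the reduction is many-one.

Additional players can replace the random costs.

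**Theorem 5.4.** *A continuous valuation $V$ is quasi-convex if and only if every game with deterministic costs has a $V$-equilibrium.*

## 6 Bimatrix Games

Theorem 5.3 uses random costs, and Theorem 5.4 uses many players. One cannot dispense with both. Proofs for this section are in Appendix B.

**Proposition 6.1.** *The valuation $V(\mu)=10\int_{0.1}^{0.2}F_\mu^{-1}(s)\,ds$ is continuous and not quasi-convex, yet every bimatrix game has a $V$-equilibrium.*

This valuation ignores rare large costs. Our first assumption excludes that behavior.

**Assumption 6.2** (Rare losses matter). For every finite $O$ and every sufficiently large integer $b$, there is $\epsilon>0$ with the following property. If $\mu'$ is obtained from $\mu\in\Delta(O\cup\{b\})$ by moving positive mass from $b$ to points of $O$, and $\mu'(b)\le\epsilon$, then $V(\mu')<V(\mu)$.

The second asks for a consistent attitude toward one rare gain.

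**Assumption 6.3** (Rare gains). There are costs $a<c$ and $w_0\in(0,1)$ such that $\psi(w)=V(w\delta_a+(1-w)\delta_c)$ satisfies one of the following:

- (I) $\psi\ge c$ on $[0,w_0]$, and $V$ is risk-averse;
- (II) $\psi$ is strictly decreasing on $[0,w_0]$.

**Theorem 6.4.** *Let $V$ be continuous and satisfy Assumptions 6.2 and 6.3. If $V$ is not quasi-convex, then $\exists V$-EQ is strongly NP-hard for bimatrix games, under many-one reductions.*

*Proof sketch.* In case (I), the prizes of $\Gamma(F)$ can be deterministic costs. In case (II), player 2 chooses the face of a die that generates player 1's lottery. Player 1 must attach a large loss to one face, and picks a least likely one. Player 2 gains exactly on that face, so the die is fair in equilibrium. With fair dice we build a subgame that keeps pushing player 1 onto the hump. An equilibrium can avoid this subgame only if a given graph has a small dominating set. ∎

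## 7 Applications

For coherent risk measures no assumption is needed, not even continuity. Proofs are in Appendix C.

**Corollary 7.1.** *Let $\rho$ be a law-invariant coherent risk measure. If $\rho$ is a $\tau$-expectile with $\tau\in[1/2,1)$, every game has a $\rho$-equilibrium. Otherwise $\exists\rho$-EQ is strongly NP-hard for bimatrix games.*

**Corollary 7.2.** *$\exists V$-EQ is strongly NP-hard for bimatrix games in each of the following cases.*

1. *$V$ is the mean plus a nonzero, nonnegative linear combination of the standard deviation and finitely many central moments of positive even order.*
2. *$V$ is continuous, strictly increasing in first-order stochastic dominance, and not quasi-convex.*
3. *$V$ is a rank-dependent certainty equivalent whose disutility and weighting functions are continuous and strictly increasing, and whose weighting function is strictly concave on some interval.*

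Part 1 allows higher moments, which are not concave in the probabilities. Part 3 covers the inverse-S weighting functions of prospect theory.

## 8 Discussion

The hump that traps policy gradient in a bandit is also the only obstruction to Nash's theorem for continuous valuations. Wherever it occurs, equilibrium existence is NP-hard to decide.

Two questions remain. Our assumptions for bimatrix games are sufficient conditions, and we do not characterize all exceptions of the kind in Proposition 6.1. We also prove only lower bounds. Whether $\exists V$-EQ lies in NP depends on how $V$ is computed, and the problem may be harder for some valuations.

# Appendix

## A Proofs for Section 5

### A.1 Proof of Lemma 5.1

By continuity, we can choose $\mu_0,\mu_1$ with rational probabilities and $p\in(0,1)$ such that $\phi(p)>v^-:=\max\{\phi(0),\phi(1)\}$. Fix $v^+\in(v^-,\phi(p))$.

The function $s\mapsto\min_{[s,p]}\phi$ is continuous, is at most $v^-$ at $0$, and equals $\phi(p)$ at $p$. At rational points $t_0\in(0,p)$ it therefore takes infinitely many values $v\in(v^-,v^+)$. For each such $v$, with a corresponding $t_0$, put
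$$t_1=\max\{t\le p:\phi(t)=v\},\quad t_2=\min\{t\ge p:\phi(t)=v\},\quad t_3=\inf\{t\ge p:\phi(t)<v\}.$$
Then $t_0\le t_1<p<t_2\le t_3<1$, and (a)–(c) hold.

If $v'<v$, then $t_3(v)\le t_2(v')$. The intervals $(t_2(v),t_3(v))$ are thus disjoint, so their lengths have infimum zero. Meanwhile $t_3-t_1$ is at least the distance from $p$ to the first point on its right where $\phi=v^+$, which is positive and independent of $v$. Hence some $v$ satisfies (d). ∎

### A.2 Proof of Lemma 5.2

Let $L$ be the set of literals. Condition (iii) for player 2's gamble gives $1-x(\textit{safe})\ge\theta$. Player 1 gets C only by playing *safe* or by facing a literal. So (i) gives $(1-x(\textit{safe}))(1-y(L))\le\eta$, and
$$1-y(L)\le\eta/\theta\le\theta/20 .$$

Literals never yield A. By (ii), player 2 therefore gets C with probability at least $1-\eta$. A literal yields B against any non-literal, so $y(L)(1-x(L))\le\eta$ and $1-x(L)\le2\eta\le\theta/10$.

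For a clause $K$, condition (iii) reads $y(K)+1-y(L)\ge\theta$ and $x(K)+1-x(L)\ge\theta$. Thus $x(K),y(K)\ge\theta/2$, and the set $T=\{\ell:y(\ell)\ge\theta/6\}$ meets every clause.

If $T$ contained both $z$ and $\bar z$, the players would choose complementary literals with probability at least $x(\{z,\bar z\})\,\theta/6\ge\theta^2/12>\eta$. This contradicts (i). So making the literals of $T$ true satisfies $F$. ∎

### A.3 Proof of Theorem 5.3

If $V$ is quasi-convex, the best-response correspondences have nonempty convex values and closed graphs. Kakutani's theorem gives an equilibrium. Assume now that $V$ is not quasi-convex, and apply Lemma 5.1.

**Construction.** Let $W=t_3-t_1$, and fix a rational $s_B\in[t_1+W/3,\ t_1+W/2]$. Put $\theta=1/(2n)$ and $\eta=\theta^2/20$. For all large $n$, the grid $(t_0+n^{-3}\mathbb Z)\cap[t_0,1]$ contains points $s^-$, $s^+=s^-+n^{-3}$ and $s_A$ with
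$$s^-\le t_1\le s^+\le s_B,\qquad t_3<s_A\le t_3+\frac W{10},\qquad \theta^*:=\frac{s_A-t_3}{s_A-s_B}\in\Big[\frac1{2n},\frac1n\Big]. \tag{1}$$
Indeed, the last condition places $s_A-t_3$ between $(t_3-s_B)/(2n-1)$ and $(t_3-s_B)/(n-1)$, an interval of length at least $W/(4n)$. We also take $n$ large enough that $3/(Wn^3)\le\eta$.

Give every action of $\Gamma(F)$ two copies, signed $+$ and $-$. Prize A is the lottery $\mu_{s_A}$, prize B is $\mu_{s_B}$, and prize C is $\mu_{s^\pm}$ according to the recipient's own sign. Every lottery that a player can face is then some $\mu_t$ with $t\ge t_0$. Call $t$ the player's *position*.

A risky action that yields B with probability $q$ has position $s_A-q(s_A-s_B)$. This is at most $t_3$ exactly when $q\ge\theta^*$.

**If $F$ is satisfiable, an equilibrium exists.** Use the profile in (F3), with the signs randomized so that both positions equal $t_1$. Both players have value $v$. By (F3) and (1), every deviation has position in $[t_0,t_3]$, where $\phi\ge v$.

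**If an equilibrium exists, $F$ is satisfiable.** The positions available to a player form an interval. It contains $t_1$, thanks to the two copies of *safe*. By (a), each player is therefore either *low*, with position at most $t_1$, or *high*, with position at least $t_2$.

A low player who misses C with probability $r$ satisfies $s^-+r(s_B-s^-)\le t_1$. Hence $r\le3/(Wn^3)\le\eta$. A high player who misses A with probability $r$ satisfies $t_2\le s_A-r(s_A-s_B)$. Hence $r\le(W/5)/(W/2)=2/5$, by (d) and (1). This proves condition (ii) of Lemma 5.2.

If player 1 were high, (F1) would give player 2 the prize B with probability at least $3/5$. Player 2 would be neither low nor high. So player 1 is low, which proves (i).

Suppose a player has an action with position above $t_3$. By (c), that player can attain a value below $v$. By (b), that player's equilibrium position is then above $t_3$.

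Since player 1 is low, all actions of player 1 thus have position at most $t_3$. By (F2) and $s^+\le s_B$, the position of player 2 is at most that of player 1's gamble, hence at most $t_3$. So all actions of player 2 also have position at most $t_3$. Every risky action therefore yields B with probability at least $\theta^*\ge\theta$. This proves (iii), and Lemma 5.2 shows that $F$ is satisfiable.

In particular, a large unsatisfiable formula gives a game with no equilibrium.

**The reduction.** The finite data $\mu_0,\mu_1,t_0,s_B$ are built into the algorithm, and small formulas are solved directly. There are $O(n^6)$ candidate grid pairs $(s^-,s_A)$. For each pair, fix the variables one at a time by adding unit clauses, using the oracle's answers on the corresponding games as satisfiability tests. Accept if any resulting assignment satisfies $F$.

An unsatisfiable formula is never accepted. For a pair obeying (1) all the tests are correct, so a satisfiable formula is accepted. ∎

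### A.4 Proof of Theorem 5.4

One direction is part of Theorem 5.3. For the other, suppose $V$ is not quasi-convex. Let $G$ be a two-player game without equilibrium, with lotteries in $\Delta(O)$.

By continuity, a limit of equilibria of converging games is an equilibrium. By compactness, there is thus $\epsilon>0$ such that no game whose lotteries lie in $\Delta(O)$, within total variation distance $\epsilon$ of those of $G$, has an equilibrium. Choose $d$ so that each lottery of $G$ is within $\epsilon/2$ of the law of some $O$-valued function of $d$ fair bits.

Consider matching pennies with costs $0$ and $1$. Its set of $V$-equilibria is compact and contains no pure profile. If its players choose the bit $1$ with probabilities $p$ and $q$, the parity of their bits has bias $|1-2p|\,|1-2q|$. This equals $1$ only at pure profiles, so it is at most some $\lambda<1$ at all equilibria.

Add $dk$ separate pairs of matching-pennies players. Form $d$ bits, each the parity of the actions of its own $k$ pairs. Give the two main players the deterministic costs obtained by applying the chosen functions to these bits.

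In an equilibrium of this game, every pair is in equilibrium. The bits are then independent, with bias at most $\lambda^k$. If $d\lambda^k\le\epsilon$, the main players are in equilibrium in a game within $\epsilon$ of $G$, which is impossible. ∎

## B Proofs for Section 6

### B.1 Proof of Proposition 6.1

Continuity is clear. The lotteries $0.2\delta_1+0.8\delta_2$ and $0.15\delta_0+0.85\delta_2$ both have value $1$, while their equal mixture has value $5/4$.

In a bimatrix game, choose for each player a pure profile that minimizes that player's cost. Let each player mix equally between their own actions in these two profiles. Each gets their least cost with probability at least $1/4$. Their value is then that least cost, which cannot be improved. ∎

### B.2 Proof of Theorem 6.4 in Case (I)

For all large $b$,
$$\mu\in\Delta(\{a,c,b\}),\quad \mu(c)\ge1-w_0,\quad \mu(b)>0\quad\Longrightarrow\quad V(\mu)>c. \tag{2}$$
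To see this, move all the mass at $b$ to $c$. By Assumption 6.2 the value strictly falls, and by (I) it remains at least $c$. The rest of this subsection uses only (2) and risk aversion.

Choose an integer $b=O(n)$ that satisfies (2), $b\ge a+n(c-a)$ and $(c-a)/(b-c)\le w_0/2$. In $\Gamma(F)$, let A, B and C be the costs $a$, $b$ and $c$.

If $F$ is satisfiable, the profile in (F3) gives both players value $c$. Every deviation has mean at least $c$, hence value at least $c$. So this profile is an equilibrium.

Conversely, take an equilibrium. Because *safe* is available, each player's lottery $\mu$ satisfies $\mathrm E(\mu)\le V(\mu)\le c$. Therefore
$$\mu(b)\le\mu(a)\,\frac{c-a}{b-c}\le \frac{w_0}2. \tag{3}$$
By (F1) and (3), player 1 gets each of A and B with probability at most $w_0/2$. By (2), player 1 never gets B.

A player with an action that yields A surely must get A surely in equilibrium, since then $\mathrm E(\mu)\le V(\mu)\le a$. Hence every risky action of player 1 yields B with positive probability. None of them is played, so player 1 gets C surely.

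By (F2), player 2 does not get A surely. So every risky action of player 2 also yields B with positive probability. Finally, by (3), if player 2 never gets A then player 2 gets C surely. Lemma 5.2 applies with $\eta=0$ and some $\theta>0$, so $F$ is satisfiable. ∎

### B.3 Proof of Theorem 6.4 in Case (II)

We first build the subgame that pushes player 1 onto the hump. Given lotteries $\nu_{ij}$ for $i,j\in\{0,1\}$, call a pair $(x,y)$ of distributions on $\{0,1\}$ *matched* if

- $x$ minimizes $V(\sum_{i,j}x_iy_j\nu_{ij})$ for the given $y$, and
- $y_j>0$ implies $x_j\ge1/2$.

Both conditions are closed. So for any finite $O$, the quadruples with no matched pair form an open subset of $\Delta(O)^4$.

**Lemma B.1.** *If $V$ is continuous and not quasi-convex, some quadruple with rational probabilities has no matched pair.*

*Proof.* Use Lemma 5.1. Choose $0<\kappa<\min\{t_1,1-t_2,(t_2-t_1)/2\}$, and let $\nu_{ij}$ be $\mu_t$ at $t=t_{1+i}+(-1)^j\kappa$. The pair $(x,y)$ gives $\mu_t$ at
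$$t=t_1+x_1(t_2-t_1)+\kappa(y_0-y_1).$$
Against any $y$, one of $t_1$ and $t_2$ is attainable. A matched pair therefore has $t\notin(t_1,t_2)$.

However, $x_1<1/2$ forces $y_0=1$, and $x_1>1/2$ forces $y_1=1$. In both cases, and also when $x_1=1/2$, the choice of $\kappa$ gives $t\in(t_1,t_2)$. So there is no matched pair. By openness, we may perturb the probabilities to be rational. ∎

**Constants.** Fix such a quadruple in $\Delta(O)^4$ and a cost $o^*\in O$. Take $b\notin O$ and $\epsilon$ from Assumption 6.2. Choose a common denominator $D$ of the probabilities with $1/D<\min\{\epsilon,w_0\}$. Write $\nu_{ij}$ as the law of $o_{ij}(k)$ for $k$ uniform on $[D]$.

For an integer $m\ge1$, define
$$\tilde\nu_{ii}=\nu_{ii}+\frac{\delta_b-\delta_{o_{ii}(1)}}{mD},\qquad \tilde\nu_{ij}=\nu_{ij}\quad(i\ne j).$$
By openness in $\Delta(O\cup\{b\})^4$, the quadruple $\tilde\nu$ has no matched pair once $m$ exceeds a constant. Pad $F$ with unused variables so that $n=2mD$ for such an $m$.

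**The graph.** For each variable $z$, create a triangle on $z$, $\bar z$ and a new vertex $d_z$. For each clause, create a vertex adjacent to its literals. Let $N(u)$ be the closed neighborhood of $u$.

The sets $N(d_z)$ are the $n$ disjoint triangles. A dominating set of size at most $n$ thus consists of one vertex from each triangle, and its literals meet every clause. So it exists only if $F$ is satisfiable. Conversely, the true literals of a satisfying assignment form an independent dominating set of size $n$.

**The game.** Player 2 chooses either a vertex or one of the $n$ *cells* $(j,h,k)\in\{0,1\}\times[m]\times[D]$. The cells with a given $(j,h)$ form a *block*.

Player 1 chooses $(u,i,g,\pi)$, where $u$ is a vertex, $(i,g)$ is a block, and $\pi$ is a permutation of $[D]$. This action *marks* the vertex $u$ and the cell $(i,g,\pi^{-1}(1))$.

Player 2 pays $a$ for choosing a marked action and $c$ otherwise. Player 1 pays as follows.

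| Action of player 2 | Cost of player 1 |
|---|---|
| a vertex in $N(u)$ | $b$ |
| any other vertex | $o^*$ |
| the marked cell | $b$ |
| another cell $(i,g,k)$ of the chosen block | $o_{ii}(\pi(k))$ |
| a cell $(j,h,k)$ of any other block | $o_{ij}(k)$ |

Since $D$ is constant, the game has polynomial size. Its costs lie in a fixed finite set.

**If $F$ is satisfiable, an equilibrium exists.** Let $T$ be the set of true literals. Player 2 is uniform on $T$. Player 1 draws $u$ uniformly from $T$ and $(i,g,\pi)$ uniformly.

Every action of player 2 is marked with probability at most $1/n<w_0$, with equality on $T$. By (II), player 2 cannot improve. Player 1 pays $b$ with probability exactly $1/n\le\epsilon$, because $T$ is independent, and pays $o^*$ otherwise. Any deviation gives a lottery on $\{o^*,b\}$ with mass at least $1/n$ at $b$, because $T$ is dominating. By Assumption 6.2, player 1 cannot improve either.

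**If an equilibrium $(x,y)$ exists, $F$ is satisfiable.** We proceed in four steps.

*Step 1: every played action of player 1 minimizes $y(N(u))$ and marks a least likely cell of its block.*

Modify each played action in two ways. First, replace $u$ by a minimizer of $y(N(\cdot))$. The net effect is to move nonnegative mass from $b$ to $o^*$. Second, let $k=\pi^{-1}(1)$, let $k'$ index a least likely cell of the block, and exchange the values $\pi(k)$ and $\pi(k')$. This moves mass $y(i,g,k)-y(i,g,k')\ge0$ from $b$ to a point of $O$.

The triangles are disjoint, so the modified strategy pays $b$ with probability at most
$$y(\text{vertices})/n+y(\text{cells})/D\le1/D<\epsilon .$$
If any mass had moved, Assumption 6.2 would make this a profitable deviation. So none moved. This proves the claim, and shows that player 1 pays $b$ with probability at most $1/D$ in equilibrium.

*Step 2: all played actions of player 2 are marked with the same probability $w\ge1/n$.*

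Let $w$ be the probability that player 2 pays $a$. Whenever this happens, player 1 pays $b$. So $w\le1/D<w_0$. If some action were marked with probability above $w$, shifting a little weight to it would be profitable by (II). Hence every action is marked with probability at most $w$, with equality for played actions. The marking probabilities of the $n$ cells sum to $1$, so $w\ge1/n$.

*Step 3: player 2 plays some vertex.*

Suppose only cells are played. In a block of positive mass, a most likely cell is played, so it is marked with positive probability. By Step 1 it is also least likely. Thus $y$ is uniform within each block.

Write $y(j,h)$ for the mass of a block, and $y_j=\sum_hy(j,h)$. The action $(u,i,g,\pi)$ now yields
$$\sum_jy_j\nu_{ij}+\frac{y(i,g)}D\big(\delta_b-\delta_{o_{ii}(1)}\big).$$
The mass at $b$ is at most $1/D$. As in Step 1, Assumption 6.2 forces every played action to minimize $y(i,g)$ over $g$.

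If $y_j>0$, a most likely block $(j,h)$ contains a cell marked with positive probability. That block is therefore also least likely among the blocks $(j,\cdot)$. Hence $y(j,h)=y_j/m$ for all $j$ and $h$, and every action with index $i$ yields $\sum_jy_j\tilde\nu_{ij}$.

Let $(x_0,x_1)$ be the law of $i$. It minimizes $V(\sum x_iy_j\tilde\nu_{ij})$, since player 1 is best responding. If $y_j>0$, all $mD$ cells with first coordinate $j$ are played, so Step 2 gives $x_j=mDw\ge1/2$. This is a matched pair for $\tilde\nu$, a contradiction.

*Step 4: the played vertices form a dominating set of size at most $n$.*

Each played vertex is marked with probability at least $1/n$, so there are at most $n$ of them. Let $u$ be one. It is marked with positive probability, so by Step 1 every vertex $u'$ satisfies $y(N(u'))\ge y(N(u))\ge y(u)>0$. Thus the played vertices dominate the graph, and $F$ is satisfiable. ∎

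## C Proofs for Section 7

### C.1 Proof of Corollary 7.1

Expectiles are continuous and quasi-convex, so Theorem 5.3 gives existence. For general $\rho$, let $V$ be its valuation, and let
$$g(q)=\sup_{\sigma\in\mathcal S}\int_{1-q}^1\sigma$$
be the risk of an indicator of probability $q$.

Suppose first that $g(0+)>0$. A lottery on $\{0,1,b\}$ with positive mass at $b$ has value at least $b\,g(0+)$, which exceeds $1$ for large $b$. So (2) holds with $a=0$ and $c=1$, and Appendix B.2 gives hardness.

From now on let $g(0+)=0$. We verify the hypotheses of Theorem 6.4.

**Continuity.** Two lotteries in $\Delta(O)$ at total variation distance $q$ can be coupled to differ with probability $q$. By monotonicity and subadditivity, their values differ by at most $(\max O-\min O)\,g(q)$.

**Assumption 6.2.** Let $b>\max O$, and choose $\epsilon$ with $g(\epsilon)\le1/2$. Put $q=\mu(b)$ and $q'=\mu'(b)$, so that $q'<q$ and $q'\le\epsilon$. Then $F_\mu^{-1}\ge F_{\mu'}^{-1}$, with a gap of at least $b-\max O$ on $(1-q,1-q')$.

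Every $\sigma\in\mathcal S$ is nondecreasing and has $\int_0^{1-q'}\sigma\ge1/2$. So it gives this interval weight at least $(q-q')/2$. Hence $V(\mu)\ge V(\mu')+(b-\max O)(q-q')/2$.

**Assumption 6.3.** With $a=0$ and $c=1$ we have $\psi=1-h$, where $h(w)=\inf_\sigma\int_0^w\sigma$. The ratio $h(w)/w$ is nondecreasing. Either $h$ vanishes near $0$, which gives (I), or $h$ is strictly increasing, which gives (II).

It remains to show that $\rho$ is an expectile whenever $V$ is quasi-convex. Let $X$ have law $\mu$ with $V(\mu)\le0$. The quantile function of $t\mu+(1-t)\delta_0$ is negative only on $(0,t]$ and positive only on $(1-t,1)$. So for every $\sigma\in\mathcal S$,
$$0\ge V\big(t\mu+(1-t)\delta_0\big)\ge t\big(\sigma(1-t)\,\mathbb EX_+-\sigma(t)\,\mathbb EX_-\big).$$
Dividing by $t$ and letting $t\to0$ gives $\sigma(1-)\,\mathbb EX_+\le\sigma(0+)\,\mathbb EX_-$.

Apply this to $X=\pm1$, with $q=\Pr(X=1)>0$ small enough that $g(q)\le1/2$. It follows that every $\sigma(1-)$ is finite and that
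$$\kappa:=\inf_{\sigma\in\mathcal S}\frac{\sigma(0+)}{\sigma(1-)}\in(0,1].$$
Thus $V(\mu)\le0$ implies $\mathbb EX_+\le\kappa\,\mathbb EX_-$. The converse holds because $\int\sigma F_X^{-1}\le\sigma(1-)\,\mathbb EX_+-\sigma(0+)\,\mathbb EX_-$.

By translation equivariance, $V$ is the expectile with $\tau=1/(1+\kappa)$. Both $\rho$ and this expectile are $1$-Lipschitz in the supremum norm, so they agree on all bounded random variables. ∎

### C.2 Proof of Corollary 7.2

**Part 1.** The valuation is continuous and risk-averse. The function $\psi$ is semialgebraic, so it is constant or strictly monotone near $0$. This gives Assumption 6.3.

If a moment has positive coefficient, the uniform lottery on $\{0,R\}$ has value above $R$ for large $R$. If the standard deviation has positive coefficient, then $V(w\delta_0+(1-w)\delta_1)>1$ for small $w>0$. In both cases $V$ is not quasi-convex.

For Assumption 6.2, put $T=1+\max_{\Delta(O)}V$. Given $b$, choose $\epsilon$ by continuity so that $\mu'(b)\le\epsilon$ implies $V(\mu')<T$. If $\mathrm E(\mu)\ge T$, then $V(\mu)>V(\mu')$.

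Otherwise, every lottery on the segment from $\mu'$ to $\mu$ has mean $e\in[\min O,T]$, and hence mass $O(1/b)$ at $b$. Its central moments satisfy $|M_{k-1}|=O(b^{k-2})$ for $k\ge2$. For $o\in O$, the derivative of $M_k$ in the direction $\delta_b-\delta_o$ is
$$(b-e)^k-(o-e)^k-k(b-o)M_{k-1}=b^k+O(b^{k-1}),$$
which is positive for large $b$. The difference $\mu-\mu'$ is a nonzero, nonnegative combination of these directions. So the mean, the standard deviation and all the moments in $V$ increase along the segment. Theorem 6.4 applies.

**Part 2.** Strict monotonicity gives Assumption 6.2 for every $b>\max O$. It also gives Assumption 6.3(II). Theorem 6.4 applies.

**Part 3.** Such a $V$ is continuous and strictly increasing in first-order stochastic dominance. Let $u$ be its disutility and $\omega$ its weighting function. On the costs $\{0,1,2\}$, with $p_j=\Pr(X\ge j)$,
$$u(V)=u(0)+\big(u(1)-u(0)\big)\omega(p_1)+\big(u(2)-u(1)\big)\omega(p_2).$$
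This is strictly concave on an open convex set of pairs $(p_1,p_2)$ with $p_1>p_2$. A continuous function on such a set takes the same value at two distinct points, and here its value at their midpoint is strictly larger. So $V$ is not quasi-convex, and Part 2 applies. ∎
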